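# Extreme value inference when covariate information is ignored: Optimal rates and a sharp constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the extreme value index of independent observations varies with a covariate that is ignored, Daouia, Hachem and Stupfler showed that the Hill estimator recovers the largest index at the rate $1/\log n$. We determine how far any function of the order statistics can improve on this. Each marginal tail is assumed to be Pareto up to a remainder of known polynomial order, and the index decreases with the covariate. For continuously differentiable index functions with nonzero initial slope, the error can be made $\mathrm{o}_{\mathbb P}((\log n)^{-2})$, and no faster rate holds for all of them. On Hölder classes of order $\beta>1$ with slope bounded away from zero, the minimax rate is $(\log n)^{-2\beta}$. On these classes, among tail probabilities $p$ with $\log(1/p)\gg\log^2n$, extreme quantiles can be estimated with uniformly vanishing relative error if and only if $\log(1/p)=\mathrm{o}((\log n)^{2\beta})$. We also construct a lower confidence bound for the largest index that is valid for arbitrary individual indices. At regular index functions, its relative gap is asymptotically at most an explicit constant, involving a Bessel zero, divided by $\log^2n$. No valid bound has a smaller constant when the data is exactly Pareto and the index function has a sufficiently wide range.

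**MSC 2020 subject classifications:** 62G32, 62G30, 62C20

**Keywords:** Expected Shortfall, Extreme quantile, Heavy tails, Heterogeneity, Minimax lower bound, Omitted covariate

## 1 Background and main contributions

### 1.1 The cost of ignoring a covariate

Let $Z_1,Z_2,\dots$ be independent unit Pareto random variables. Daouia et al. [2026, Section 3.4] consider the following model, whose label we keep.

**(M4)** One observes $X_i^{(n)}=\phi(Z_i)^{\gamma(i/n)}$, $1\le i\le n$. The function $\phi$ is positive, continuous, increasing and regularly varying with index 1. The *profile* $\gamma\in C^1[0,1]$ is positive and decreasing, and $\gamma'(0)<0$.

Ignoring the covariate $i/n$ means using a *symmetric statistic*, that is, a measurable function of the order statistics. Theorem 3.4 of Daouia et al. [2026] shows, under regularity conditions, that the Hill estimator converges to $\gamma(0)$ with bias $-\gamma(0)/\log n$. They note that this rate also limits Weissman-type extrapolation. We ask how much of the loss is due to the estimator and how much to the missing covariate.

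Throughout, we fix $\rho<0$ and $B\ge1$, and add to (M4) the Hall-type condition

$$
\left|\mathbb P(\phi(Z_1)>x)-c_\phi x^{-1}\right|\le Bx^{\rho-1}\quad\text{for all }x\ge1,\text{ with some }c_\phi\in[1/B,B].\tag{1}
$$

This covers $\phi=\mathrm{Id}$, but not the example $\phi(z)=z\log z$ of Einmahl and He [2023]. The parameter $\rho$ concerns individual observations. Even when $\phi=\mathrm{Id}$, the average distribution has second-order parameter 0. Our estimators use $\rho$, but not $\phi$, $c_\phi$, $B$ or $\gamma$.

Let $\Gamma$ be the set of positive $\gamma\in C^1[0,1]$ with $\gamma'<0$ everywhere. It is open in $C^1[0,1]$, and hence a Baire space.

**Theorem 1.1** (Best attainable rate in model (M4)).

*(i) In model (M4) with condition (1), the symmetric statistic $\widetilde\gamma_n$ of Section 2.2 satisfies*

$$
(\log n)^2\,(\widetilde\gamma_n-\gamma(0))\xrightarrow{\mathbb P}0 .
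$$

*(ii) Let $\phi=\mathrm{Id}$, let $(T_n)$ be any sequence of symmetric statistics, and let $\varepsilon_n>0$ tend to 0. For every $\gamma\in\Gamma$ outside a meagre set,*

$$
\limsup_{n\to\infty}\mathbb P_\gamma\left((\log n)^2\,|T_n-\gamma(0)|>\varepsilon_n\right)=1 .
$$

The rate of the Hill estimator can therefore be squared, but no specified faster rate is available, even when $\phi$ is known.

### 1.2 Further results and related work

Section 2 completes Theorem 1.1 in three directions. We find the minimax rate for smoother profiles (Theorem 2.1), the exact constant for lower confidence bounds (Theorem 2.2), and the range of possible extrapolation for quantiles and Expected Shortfall (Theorem 2.3). The last result reaches tail probabilities smaller than any power of $1/n$.

For i.i.d. data, lower bounds on the estimation of the extreme value index go back to Hall and Welsh [1984], and Drees [1998] treats non-algebraic rates. These bounds range over full second-order neighborhoods of a Pareto tail and do not apply to (M4). When the covariate is retained, the profile can be estimated locally [de Haan and Zhou, 2021].

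The closest work concerns mixtures, because $\log X_i^{(n)}$ is exponential when $\phi=\mathrm{Id}$. For i.i.d. data from an exact exponential mixture, Rebafka and Roueff [2015] obtain logarithmic minimax rates for the mixing density in $L^2$, and a consistent estimator of its support. Goldenshluger and Tsybakov [2004] study endpoint estimation under additive errors. Our problem is to find the optimal accuracy for an endpoint when the mixture kernel is known only through (1) and the design is fixed. To our knowledge, the rates and the constant below are new.

Several ingredients are borrowed. Minimizing a functional over all distributions that fit the data is the one-sided method of Donoho [1988]. Lower bounds for mixtures based on orthogonal polynomials appear in Roueff and Rydén [2005] and Rebafka and Roueff [2015]. The Bessel zero comes from the Logan–Yudin extremal problem for band-limited functions and its solution by Gauss–Bessel quadrature; see Gorbachev et al. [2020]. The squaring of the rate resembles the gain of the Lanczos algorithm over the power method [Kuczyński and Woźniakowski, 1992].

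The fixed design requires comparing the order statistics of two heterogeneous samples. Han and Niles-Weed [2024] compare such a law with its i.i.d. counterpart, and with the law obtained by changing one marginal. Our Lemma B.1 changes all marginals at once. It uses an exchange of two labels, in the spirit of Greenshtein and Ritov [2009].

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Optimal inference from the order statistics

### 2.1 Model and assumptions

For $\beta>1$ and $l=\lceil\beta\rceil-1$, let $\|\gamma\|_{C^\beta}$ be the maximum of the sup-norms of $\gamma,\dots,\gamma^{(l)}$ and the $(\beta-l)$-Hölder constant of $\gamma^{(l)}$. We use three sets of assumptions.

$\mathcal M(\beta,B)$: Model (M4) and condition (1) hold, with $\|\gamma\|_{C^\beta}\le B$, $\gamma(1)\ge1/B$ and $\gamma'\le-1/B$.

$\mathcal E(d)$: The data is as in (M4) and (1), except for the conditions on the profile. It is positive and continuous on $[0,1]$, and continuously differentiable with $\gamma'<0$ on $(0,1]$. Moreover, $-\gamma'(s)s^{1-2/d}$ has a finite positive limit as $s\downarrow0$. Here $d\ge1$ is an integer.

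$\mathcal H(\rho,B)$: The $X_i^{(n)}$ are independent and positive, and there are $\gamma_i>0$ and $c_i\in(0,B]$, which may depend on $n$, such that

$$
\left|\mathbb P(X_i^{(n)}>x)-c_ix^{-1/\gamma_i}\right|\le Bx^{(\rho-1)/\gamma_i}\quad\text{for all }x\ge1 .
$$

We then write $\gamma^\star=\max_{1\le i\le n}\gamma_i$.

**Remark 2.1** (On assumptions $\mathcal E(d)$ and $\mathcal H(\rho,B)$). The profiles allowed by $\mathcal E(2)$ are exactly those in $\Gamma$. Under $\mathcal E(d)$, the proportion of indices within $y$ of the maximum is of order $y^{d/2}$, as at a nondegenerate interior maximum of a function of $d$ covariates. Assumption $\mathcal H(\rho,B)$ imposes no structure on the $\gamma_i$. It contains the other two models, with $\gamma^\star=\gamma(1/n)$.

### 2.2 Construction of the estimators

Set $\Lambda=\log n$, $r=-\rho$, and

$$
\widehat S_n(t)=\frac1n\sum_{i=1}^n\mathbb 1\{\log X_i^{(n)}>t\},\qquad \mathcal L\mu(t)=\int e^{-tz}\mu(\mathrm dz).
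$$

For $\xi>0$, we measure discrepancies by

$$
\mathcal D_\xi(h)=\int_0^\infty\frac{|h(\xi t)|}{w_n(t)}\,\mathrm dt,\qquad w_n(t)=e^{-(1+r)t}+n^{-1/2}e^{-t/2}.
$$

The two terms of $w_n$ correspond to the remainder in (1) and to sampling noise.

A *candidate* is a pair $(\xi,\mu)$, where $\xi>0$ and $\mu$ is a nonnegative measure on $[1/\xi,\infty)$ with mass at most $\Lambda^2$. It *fits* if $\mathcal D_\xi(\widehat S_n-\mathcal L\mu)<\Lambda^2$. The candidate $(\xi,0)$ fits for large $\xi$. Our lower confidence bound is

$$
\underline\gamma_n=\inf\{\xi:\text{ some candidate }(\xi,\mu)\text{ fits}\}.
$$

For point estimation we select a fitting candidate that is smooth near its endpoint. Fix an integer $N\ge2$. The *edge function* of a candidate is $M(x)=\mu([0,e^{x/\Lambda^2}/\xi])$, which vanishes for $x<0$. Its *roughness* is

$$
\mathcal R(\xi,\mu)=\inf_{m,P}\ \sup_{x\ge0}\frac{|M(x)/m-P(x)|}{(1+x)^N}.
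$$

The infimum runs over *admissible* pairs, meaning that $m\ge\Lambda^{-3}$ and $P(x)=x+\sum_{l=2}^{N-1}a_lx^l$ with all $|a_l|\le1/\Lambda$. Let $(\widetilde\gamma_n,\widetilde\mu_n)$ be a fitting candidate whose roughness exceeds the infimum over fitting candidates by less than $\Lambda^{2-2N}$.

These statistics can be taken measurable. The triples $(\xi,\mathcal L\mu(\xi\,\cdot),\mathcal R(\xi,\mu))$ lie in the separable space $(0,\infty)\times L^1(\mathrm dt/w_n)\times\mathbb R$, and fitting is an open condition. Both optimizations may thus be restricted to a fixed countable family.

### 2.3 Inference about the largest extreme value index

**Theorem 2.1** (Minimax rate for smooth profiles). *Let $1<\beta\le N$ and $B\ge5$. There are constants $C,c>0$ such that:*

*(i)* $\displaystyle\sup_{\mathcal M(\beta,B)}\mathbb P\left(|\widetilde\gamma_n-\gamma(0)|>C(\log n)^{-2\beta}\right)\to0$.

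*(ii) For every sequence of symmetric statistics $T_n$,*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal M(\beta,B),\ \phi=\mathrm{Id}}\mathbb P\left(|T_n-\gamma(0)|\ge c(\log n)^{-2\beta}\right)\ge\frac12 .
$$

A single estimator is thus rate-optimal for all $\beta\in(1,N]$.

We next ask what can be certified without trusting any model for the profile. A sequence of symmetric statistics $T_n$ is a *lower confidence bound of level $1-\alpha$* if

$$
\limsup_{n\to\infty}\ \sup_{\mathcal H(\rho,B)}\mathbb P(T_n>\gamma^\star)\le\alpha .
$$

Let $j_d$ be the first positive zero of the Bessel function $J_{d/2-1}$, and put

$$
K(\rho)=2\pi(1-2\rho)\tan\left(\frac{\pi}{2-4\rho}\right).
$$

**Theorem 2.2** (Sharp constant for lower confidence bounds).

*(i) The statistic $\underline\gamma_n$ is a lower confidence bound of level 1. Under $\mathcal E(d)$, for every $x>K(\rho)j_d^2$,*

$$
\mathbb P\left(\underline\gamma_n\ge\gamma(0)\Big(1-\frac{x}{\log^2n}\Big)\right)\to1 .
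$$

*(ii) Assume $\mathcal E(d)$ with $\phi=\mathrm{Id}$ and $\gamma(0)>(1-\rho)\gamma(1)$. For every lower confidence bound $T_n$ of level $1-\alpha$ and every $x<K(\rho)j_d^2$,*

$$
\limsup_{n\to\infty}\mathbb P\left(T_n\ge\gamma(0)\Big(1-\frac{x}{\log^2n}\Big)\right)\le\alpha .
$$

*In particular, under the assumptions of (ii), $(\log n)^2(1-\underline\gamma_n/\gamma(0))\to K(\rho)j_d^2$ in probability.*

**Remark 2.2** (On the constant). The constant depends neither on $\alpha\in[0,1)$ nor on the slope of the profile, and $\underline\gamma_n$ attains it without knowing $d$. The factor $j_d^2$ is the first Dirichlet eigenvalue of the unit ball of $\mathbb R^d$. The factor $K(\rho)$ decreases to $\pi^2$ as $\rho\to-\infty$. We do not claim sharpness at profiles with $\gamma(0)\le(1-\rho)\gamma(1)$. The constant is large: for instance, $K(-1)j_2^2\approx63$. Our results describe asymptotic limits and do not assert a gain over the Hill estimator at usual sample sizes.

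### 2.4 Application: Extreme quantile and Expected Shortfall estimation

As in Daouia et al. [2026], the target is the limiting average distribution, that of a random variable $X$ with

$$
\mathbb P(X>x)=\int_0^1\mathbb P(\phi(Z_1)^{\gamma(s)}>x)\,\mathrm ds .
$$

Let $q_n$ be its quantile at level $1-p_n$, and let $\mathrm{ES}_n=\mathbb E(X\mid X>q_n)$. Define plug-in estimators by

$$
\mathcal L\widetilde\mu_n(\log\widetilde q_n)=p_n,\qquad
\widetilde{\mathrm{ES}}_n=\widetilde q_n+\frac1{p_n}\int_{\log\widetilde q_n}^\infty e^t\mathcal L\widetilde\mu_n(t)\,\mathrm dt,
$$

and set them to 1 when they are undefined or infinite.

**Theorem 2.3** (Range and rate of extrapolation). *Let $1<\beta\le N$ and $B\ge5$. Suppose that $\log(1/p_n)/\log^2n\to\infty$, and put $\epsilon_n=\log(1/p_n)/(\log n)^{2\beta}$. There are constants $C,c>0$ such that:*

*(i) If $\epsilon_n\to0$, then $\displaystyle\sup_{\mathcal M(\beta,B)}\mathbb P\left(|\log(\widetilde q_n/q_n)|>C\epsilon_n\right)\to0$.*

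*(ii) For every sequence of positive symmetric statistics $T_n$,*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal M(\beta,B),\ \phi=\mathrm{Id}}\mathbb P\left(|\log(T_n/q_n)|\ge c\epsilon_n\right)\ge\frac12 .
$$

*Both statements hold with $\widetilde{\mathrm{ES}}_n$ and $\mathrm{ES}_n$ in place of $\widetilde q_n$ and $q_n$, on the subclass where $\gamma(0)\le1-1/B$.*

In this range of levels, uniformly consistent estimation is therefore possible if and only if $\log(1/p_n)=\mathrm o((\log n)^{2\beta})$.

## A Proofs of the upper bounds

Below, $n$ is large, and $C,c$ are positive constants independent of $n$ that may change from line to line. Fourier transforms are $\widehat f(\omega)=\int f(v)e^{-i\omega\cdot v}\mathrm dv$.

### A.1 Auxiliary results

Let $\mu_\gamma$ be $c_\phi$ times the image of Lebesgue measure on $[0,1]$ under $1/\gamma$.

**Lemma A.1** (The true candidate fits). *Under $\mathcal H(\rho,B)$, the candidate $(\gamma^\star,n^{-1}\sum_ic_i\delta_{1/\gamma_i})$ fits with probability at least $1-C/\Lambda$, where $C$ depends only on $B$. The same holds for $(\gamma(0),\mu_\gamma)$ under (M4) with (1), and under $\mathcal E(d)$.*

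*Proof.* Let $(\xi,\mu)$ be the candidate in question, and let $S_n=\mathbb E\widehat S_n$. Then

$$
S_n(\xi t)\le2Be^{-t},\qquad |S_n-\mathcal L\mu|(\xi t)\le Be^{-(1+r)t}+Be^{-t}/n .
$$

The last term bounds the Riemann sum error of a monotone function. Also $\mathbb E|\widehat S_n-S_n|\le\min(\sqrt{S_n/n},2S_n)$. Hence $\mathbb E|\widehat S_n-\mathcal L\mu|(\xi t)\le C\min(w_n(t),e^{-t})$, and

$$
\mathbb E\,\mathcal D_\xi(\widehat S_n-\mathcal L\mu)\le C\int_0^\infty\min(1,\sqrt n\,e^{-t/2})\,\mathrm dt=C(\Lambda+2).
$$

Apply Markov's inequality. ∎

Call two candidates *compatible* if $\mathcal D_{\max(\xi_0,\xi_1)}(\mathcal L\mu_0-\mathcal L\mu_1)\le2\Lambda^2$. The quantity $\mathcal D_\xi(h)=\int_0^\infty|h(t)|/(\xi w_n(t/\xi))\,\mathrm dt$ is nonincreasing in $\xi$, so two candidates that fit the same sample are compatible. Compatibility and edge functions are unchanged by a common rescaling. When comparing candidates, we may therefore assume $\max(\xi_0,\xi_1)=1$.

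**A conformal map.** Put $b=\pi/(1+2r)$ and $\mathbb S=\{1/2<\operatorname{Re}z<1+r\}$, and consider the relation

$$
\sin(b(z-1/2))=\sin(b/2)\cosh(\pi u).\tag{2}
$$

The left side maps $\mathbb S\setminus[1,1+r)$ conformally onto the right half-plane slit along $[\sin(b/2),\infty)$. The right side maps $\{0<\operatorname{Im}u<1/2\}$ conformally onto the same domain. This defines a conformal map $z(u)$, continuous up to the boundary. Let $u_1>0$ solve $\cosh(\pi u_1)=1/\sin(b/2)$. We record three properties.

**(C1)** If $\operatorname{Im}u=1/2$, then $\operatorname{Re}z=1/2$. If $u$ is real and $|u|\ge u_1$, then $\operatorname{Re}z=1+r$. On $[-u_1,u_1]$ the map is even, and it sends $[0,u_1]$ increasingly onto $[1,1+r]$.

**(C2)** The function $U(z)=u^2$ is holomorphic near $\overline{\mathbb S}$, because $\operatorname{arccosh}^2$ is holomorphic off $(-\infty,-1]$. One has $U(1)=0$ and $U'>0$ on $[1,1+r)$. Expanding (2) at $z=1$ gives $U'(1)=1/\kappa$, where

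$$
\kappa=\frac{\pi^2}{2b}\tan(b/2)=\frac{K(\rho)}4 .
$$

**(C3)** One has $|\operatorname{Im}z|\le C(1+|\operatorname{Re}u|)$, since (2) gives $|\sinh(b\operatorname{Im}z)|\le\cosh(\pi\operatorname{Re}u)$.

A *test function* is a real even function $\Phi$ with $\widehat\Phi\in C_c^\infty(-1,1)$. Given $\Phi$, fix $\varepsilon\in(0,1)$ such that $\widehat\Phi$ is supported in $[\varepsilon-1,1-\varepsilon]$, and set

$$
\langle\sigma,\Phi\rangle_n=\int_{[1,1+r]}\Phi\big(\Lambda\sqrt{U(z)}\big)\,e^{-\varepsilon\Lambda U(z)}\,\sigma(\mathrm dz).
$$

We also fix a test function $\chi$ with $0\le\chi\le1=\chi(0)$, and write $\chi_\lambda=\chi(\cdot/\lambda)$ for $\lambda\ge1$. One may take for $\chi$ the squared Fourier transform of an even probability density in $C_c^\infty(-1/2,1/2)$.

**Lemma A.2** (Resolution at the endpoint). *Let $\sigma_n$ be signed measures on $[1,\infty)$ with total variation at most $2\Lambda^2$, and let $\Phi$ be a test function.*

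*(i) If $\mathcal D_1(\mathcal L\sigma_n)\le2\Lambda^2$, then $\langle\sigma_n,\Phi\rangle_n=\mathrm O(n^{-c})$.*

*(ii) Let $\Sigma_n(x)=\sigma_n([1,e^{x/\Lambda^2}])$. Suppose that $m_n\ge\Lambda^{-C}$, that $|\Sigma_n(x)|\le Cm_n(1+x)^C$, and that $\Sigma_n/m_n\to\Sigma$ pointwise on $(0,\infty)$. Then*

$$
\frac{\langle\sigma_n,\Phi\rangle_n}{m_n}\to-\int_0^\infty\Sigma(\kappa v^2)\Phi'(v)\,\mathrm dv .
$$

*Proof.* (i) By Fourier inversion, it suffices to bound $\int_{[1,1+r]}F\,\mathrm d\sigma_n$ uniformly in $|\omega|\le1-\varepsilon$, where

$$
F(z)=\cos(\omega\Lambda u)\,e^{-\varepsilon\Lambda u^2}.
$$

This is an entire function of $u^2$, so it is holomorphic near $\overline{\mathbb S}$. Moreover,

$$
|F|\le\exp\left(\Lambda\left[(1-\varepsilon)|\operatorname{Im}u|+\varepsilon(\operatorname{Im}u)^2-\varepsilon(\operatorname{Re}u)^2\right]\right).
$$

By (C3), $F$ has Gaussian decay in $\operatorname{Im}z$. Hence

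$$
g(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=a}F(z)e^{zt}\,\mathrm dz
$$

does not depend on $a\in[1/2,1+r]$. By (C1), the integral of $|F|$ is $\mathrm O(n^{1/2-\varepsilon/4})$ on the left boundary and $\mathrm O(n^{-\varepsilon u_1^2/2})$ on the right boundary. Therefore

$$
|g(t)|\le Cn^{-c}\min\big(e^{(1+r)t},\sqrt n\,e^{t/2}\big)\le2Cn^{-c}/w_n(t),\qquad t\in\mathbb R.\tag{3}
$$

If $1\le z\le1+r-1/\Lambda$, Fourier inversion gives $F(z)=\int_{\mathbb R}g(t)e^{-zt}\mathrm dt$. By (3), the part over $t<0$ is $\mathrm O(\Lambda n^{-c})$.

If $z>1+r-1/\Lambda$, splitting at $t=\Lambda$ and using (3) gives $\int_0^\infty|g(t)|e^{-zt}\mathrm dt=\mathrm O(\Lambda n^{-c})$. In this range we also have $F(z)=\mathrm O(n^{-c})$ as long as $z\le1+r$.

Thus, uniformly in $z\ge1$,

$$
F(z)\mathbb 1\{z\le1+r\}=\int_0^\infty g(t)e^{-zt}\,\mathrm dt+\mathrm O(\Lambda n^{-c}).
$$

Integrate against $\sigma_n$. By Fubini's theorem and (3), the result is at most $Cn^{-c}(\mathcal D_1(\mathcal L\sigma_n)+\Lambda^3)$ in absolute value.

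(ii) Put $\Phi_n(v)=\Phi(v)e^{-\varepsilon v^2/\Lambda}$ and $v_n(x)^2=\Lambda^2U(e^{x/\Lambda^2})$. Integration by parts gives

$$
\langle\sigma_n,\Phi\rangle_n=\mathrm O(n^{-c})-\int_0^{\Lambda^2\log(1+r)}\Sigma_n(x)\,\frac{\Phi_n'(v_n(x))}{2v_n(x)}\,(v_n^2)'(x)\,\mathrm dx .
$$

By (C2), $v_n^2(x)\to x/\kappa$ and $(v_n^2)'(x)\to1/\kappa$. On the range of integration, $v_n^2(x)\ge cx$ and $|(v_n^2)'|\le C$. The functions $\Phi_n'(v)/v$ are bounded and rapidly decreasing, uniformly in $n$. Dominated convergence and the substitution $x=\kappa v^2$ conclude the proof. ∎

In the next two lemmas, $(\xi_0,\mu_0)$ and $(\xi_1,\mu_1)$ are deterministic sequences of compatible candidates with $\xi_0\ge\xi_1$. Their edge functions are $M_0,M_1$, and $\delta=\Lambda^2\log(\xi_0/\xi_1)$. In the proofs we take $\xi_0=1$.

**Lemma A.3** (Largest possible gap). *Suppose that $m_0\ge\Lambda^{-C}$, that $M_0(x)\le Cm_0(1+x)^C$, and that $M_0(x)/m_0\to x^{d/2}$ for $x>0$. Then $\limsup\delta\le K(\rho)j_d^2$.*

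*Proof.* Otherwise there are $v_1>v_0>2j_d$ such that $\delta\ge\kappa v_1^2$ along a subsequence.

The first Dirichlet eigenvalue of the ball of radius $1/2$ in $\mathbb R^d$ is $4j_d^2$. We can therefore choose a smooth real radial function $f$, compactly supported in that ball, with $\|\nabla f\|_2^2<v_0^2\|f\|_2^2$. Then

$$
\Phi(v)=(v_0^2-v^2)\,\widehat f(v,0,\dots,0)^2
$$

is a test function and is nonpositive for $v\ge v_0$. By Plancherel's theorem, $\int_0^\infty\Phi(v)v^{d-1}\mathrm dv>0$. Lemma A.2(ii) gives

$$
\langle\mu_0,\Phi\rangle_n/m_0\to d\kappa^{d/2}\int_0^\infty\Phi(v)v^{d-1}\,\mathrm dv>0 .
$$

Along the subsequence, $\Lambda\sqrt U\ge v_0$ eventually on $[1/\xi_1,1+r]$, so $\langle\mu_1,\Phi\rangle_n\le0$. This contradicts Lemma A.2(i) applied to $\mu_0-\mu_1$. ∎

**Lemma A.4** (Stability of smooth candidates). *Let $\Lambda^{2-2N}\le\varrho_n\to0$. Suppose that, for $i=0,1$, there is an admissible pair $(m_i,P_i)$ with $|M_i(x)/m_i-P_i(x)|\le\varrho_n(1+x)^N$ for all $x\ge0$. Then $\delta=\mathrm O(\varrho_n)$, $m_0/m_1\to1$, and*

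$$
|M_0(x)-M_1(x-\delta)|\le Cm_0\varrho_n(1+x)^N,\qquad x\ge0.\tag{4}
$$

*Proof.* Lemma A.3 with $d=2$ gives $\delta=\mathrm O(1)$. Let $\overline m=\max(m_0,m_1)$ and $Q(x)=m_0P_0(x)-m_1P_1(x-\delta)$. Write $|Q|$ for the largest absolute coefficient of $Q$. For $\sigma_n=\mu_0-\mu_1$,

$$
\Sigma_n(x)=M_0(x)-M_1(x-\delta)=Q(x)+m_1P_1(x-\delta)\mathbb 1\{x<\delta\}+\mathrm O\big(\overline m\varrho_n(1+x)^N\big).\tag{5}
$$

On bounded sets, $P_1(y)=y(1+\mathrm o(1))$ uniformly. Hence $Q(0)=m_1\delta(1+\mathrm o(1))$. The middle term of (5) equals $-Q(0)(1-x/\delta)_+(1+\mathrm o(1))$, or 0 if $\delta=0$.

Suppose that $|Q|/(\overline m\varrho_n)\to\infty$ along a subsequence. Along a further subsequence, $\Sigma_n/|Q|$ converges on $(0,\infty)$ to $\Sigma=Q_\infty+H$. Here $Q_\infty$ is a nonzero polynomial and $H$ is bounded with bounded support. The two parts of Lemma A.2, with $m_n=|Q|$, yield

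$$
\int_0^\infty\Sigma(\kappa v^2)\chi_\lambda'(v)\,\mathrm dv=0\quad\text{for every }\lambda\ge1 .
$$

The contribution of $H$ tends to 0 as $\lambda\to\infty$. The monomial $x^l$ contributes $-b_l(\kappa\lambda^2)^l$, where $b_0=1$ and $b_l=2l\int_0^\infty v^{2l-1}\chi(v)\mathrm dv>0$ for $l\ge1$. This forces $Q_\infty=0$, a contradiction.

Thus $|Q|=\mathrm O(\overline m\varrho_n)$. Since $Q'(0)=m_0-m_1(1+\mathrm o(1))$, we obtain $m_0/m_1\to1$. The expression for $Q(0)$ then gives $\delta=\mathrm O(\varrho_n)$, and (5) gives (4). ∎

Lemmas A.3 and A.4 hold for arbitrary sequences. Applying them to nearly worst-case sequences shows that their conclusions are uniform over families that satisfy their assumptions uniformly. They can therefore be used for random candidates.

### A.2 Proofs of the main upper bounds

We work on the event that $(\gamma(0),\mu_\gamma)$ fits, whose probability tends to 1 uniformly by Lemma A.1. The edge function of this candidate is $G(x/\Lambda^2)$, where

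$$
G(y)=c_\phi\operatorname{Leb}\{s\in[0,1]:\gamma(s)\ge\gamma(0)e^{-y}\}.
$$

*Proof of Theorem 1.1(i).* The function $G$ is bounded, and $G(y)\sim G'(0)y$ as $y\downarrow0$, with $G'(0)=c_\phi\gamma(0)/|\gamma'(0)|$. Taking $m=G'(0)\Lambda^{-2}$ and $P(x)=x$ shows that $\mathcal R(\gamma(0),\mu_\gamma)\to0$. Apply Lemma A.4 to the true and estimated candidates, in the appropriate order, with $\varrho_n=\mathcal R(\gamma(0),\mu_\gamma)+2\Lambda^{2-2N}$. It gives $\Lambda^2|\log(\widetilde\gamma_n/\gamma(0))|=\mathrm O(\varrho_n)\to0$. ∎

*Proof of Theorem 2.1(i).* Uniformly on $\mathcal M(\beta,B)$, one has $G'(0)\asymp1$, and $G(y)=c_\phi\gamma^{-1}(\gamma(0)e^{-y})$ has bounded $C^\beta$ norm on a fixed interval $[0,y_0]$. Since $G$ is bounded, it differs from its Taylor polynomial of degree $\lceil\beta\rceil-1$ by at most $Cy^\beta$ for all $y\ge0$.

After the substitution $y=x/\Lambda^2$ and division by $m=G'(0)\Lambda^{-2}$, this polynomial is admissible. Lemma A.4 applies with $\varrho_n=C\Lambda^{2-2\beta}$ and gives $|\widetilde\gamma_n-\gamma(0)|\le C\Lambda^{-2\beta}$. ∎

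*Proof of Theorem 2.2(i).* The confidence level follows from Lemma A.1. Under $\mathcal E(d)$, there is $g_0>0$ with $G(y)\sim g_0y^{d/2}$ at 0, and $G(y)\le Cy^{d/2}$ everywhere. By Lemma A.3 with $m_0=g_0\Lambda^{-d}$, every fitting candidate satisfies $\Lambda^2\log(\gamma(0)/\xi)\le K(\rho)j_d^2+\mathrm o(1)$, uniformly. Take the infimum over $\xi$. ∎

*Proof of Theorem 2.3(i).* Let $\xi_0=\max(\gamma(0),\widetilde\gamma_n)=\gamma(0)+\mathrm O(\Lambda^{-2\beta})$. In the proof of Theorem 2.1(i), inequality (4) gives

$$
\big|(\widetilde\mu_n-\mu_\gamma)([0,(1+y)/\xi_0])\big|\le C\Lambda^{-2\beta}(1+\Lambda^2y)^N,\qquad y\ge0 .
$$

Integration by parts yields $|\mathcal L\widetilde\mu_n-\mathcal L\mu_\gamma|(t)\le C\Lambda^{-2\beta}e^{-t/\xi_0}$ for $t\ge\Lambda^2$. In the same range,

$$
S(t):=\mathbb P(\log X>t)=\mathcal L\mu_\gamma(t)+\mathrm O\big(e^{-(1+r)t/\gamma(0)}\big)\asymp t^{-1}e^{-t/\gamma(0)} .
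$$

Consequently

$$
\left|\frac{\mathcal L\widetilde\mu_n(t)}{S(t)}-1\right|\le Ct\Lambda^{-2\beta}\exp(Ct\Lambda^{-2\beta}),\qquad t\ge\Lambda^2.\tag{6}
$$

At $t_0=\log q_n\sim\gamma(0)\log(1/p_n)$, the right side is $\mathrm O(\epsilon_n)$. Since $(\log\mathcal L\widetilde\mu_n)'\le-1/\widetilde\gamma_n$, it follows that $|\log\widetilde q_n-t_0|\le C\epsilon_n$.

For the Expected Shortfall, write $\mathrm{ES}_n=q_n+p_n^{-1}\int_{t_0}^\infty e^tS(t)\,\mathrm dt$. If $\gamma(0)\le1-1/B$, then $e^tS(t)\le Cp_nq_ne^{-(t-t_0)/B}$ for $t\ge t_0$. By (6), replacing $S$ with $\mathcal L\widetilde\mu_n$ changes this expression by $\mathrm O(q_n\epsilon_n)$. So does replacing $q_n$ with $\widetilde q_n$ and $t_0$ with $\log\widetilde q_n$. The result follows because $\mathrm{ES}_n\ge q_n$. ∎

## B Proofs of the lower bounds

### B.1 Comparing the order statistics of two heterogeneous samples

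**Lemma B.1** (Indistinguishability). *Let $p_i^0,p_i^1$, $1\le i\le n$, be positive probability densities on $(0,\infty)$, depending on $n$. Put $\Delta_i=p_i^1-p_i^0$ and $\overline\Delta=n^{-1}\sum_i\Delta_i$. Suppose that, for fixed $A,a,\eta>0$ with $a(1-2\eta)>1$:*

*(a) $p_i^0(t),p_i^1(t)\le Ae^{-t}$ for all $i$, and $p_j^0(t),p_j^1(t)\ge A^{-1}e^{-(1+\eta)t}$ for all $j$ in a set $\mathcal J$ of size at least $n/A$;*

*(b) $|\overline\Delta(t)|\le An^{-a/2}e^{-t/2}$;*

*(c) $n^{-1}\sum_i\int|\Delta_i|\to0$.*

*Then the total variation distance between the laws of the order statistics under $\bigotimes_ip_i^0$ and $\bigotimes_ip_i^1$ tends to 0.*

*Proof.* For $s\in(0,1)$, let $Y_1,\dots,Y_n$ be independent with densities $p_i=p_i^0+s\Delta_i$. Let $T$ be a symmetric function with $|T|\le1$. Denote by $T_i(x)$ and $T_{ij}(x,y)$ its expectations when $Y_i=x$, respectively $(Y_i,Y_j)=(x,y)$, is held fixed. Then

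$$
\frac{\mathrm d}{\mathrm ds}\mathbb E_sT=\sum_i\int\Delta_iT_i .
$$

Symmetry gives $T_{ij}(x,y)=T_{ij}(y,x)$, so that for $i\ne j$,

$$
T_i(x)=T_j(x)+\int T_{ij}(x,y)(p_j-p_i)(y)\,\mathrm dy .
$$

Insert this identity and average over $j\in\mathcal J$. We get $\frac{\mathrm d}{\mathrm ds}\mathbb E_sT=\mathbb E_s[T(V_1+V_2)]$, where

$$
V_1=\frac n{|\mathcal J|}\sum_{j\in\mathcal J}\frac{\overline\Delta}{p_j}(Y_j),\qquad
V_2=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\sum_{i\ne j}\frac{\Delta_i}{p_i}(Y_i)\Big(1-\frac{p_i}{p_j}(Y_j)\Big).
$$

The terms of $V_1$ are independent and centered. Raise (b) to the power $2-4\eta$, and the bound $|\overline\Delta|\le Ae^{-t}$ to the power $4\eta$. Their product gives $\overline\Delta^2\le Cn^{-a(1-2\eta)}e^{-(1+2\eta)t}$. Hence $\mathbb E_sV_1^2\le Cn^{1-a(1-2\eta)}\to0$.

In each term of $V_2$, both factors are centered. Two terms are therefore orthogonal unless they involve the same unordered pair $\{i,j\}$. By (a), $\int p_i^2/p_j\le C$ for $j\in\mathcal J$. Also $|\Delta_i|\le p_i/\min(s,1-s)$. It follows that

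$$
\mathbb E_sV_2^2\le\frac{C}{\min(s,1-s)}\cdot\frac1n\sum_i\int|\Delta_i| .
$$

The Cauchy–Schwarz inequality and integration over $s$ give $|\mathbb E_1T-\mathbb E_0T|\to0$, uniformly in $T$. ∎

We apply this lemma to the logarithms of the data, divided by $\gamma(0)$. We shall use the following discretization bound. If $\zeta:[0,1]\to[1,z_1]$ is monotone, then

$$
\left|\frac1n\sum_{i=1}^n\zeta(i/n)e^{-t\zeta(i/n)}-\int_0^1\zeta(s)e^{-t\zeta(s)}\mathrm ds\right|\le\frac{2z_1}ne^{-t}.\tag{7}
$$

Indeed, $z\mapsto ze^{-tz}$ is unimodal and at most $z_1e^{-t}$ on $[1,z_1]$, so its variation there is at most $2z_1e^{-t}$.

### B.2 Lower bounds on the rates

**Lemma B.2** (Moving the endpoint). *Let $\phi=\mathrm{Id}$, $\gamma\in\Gamma$ and $0\le\delta_n=\mathrm o(\Lambda^{-2})$. There are profiles $\overline\gamma_n\in\Gamma$ with $\overline\gamma_n(0)=\gamma(0)-\delta_n$ and $\overline\gamma_n\to\gamma$ in $C^1$, such that the total variation distance between the laws of the order statistics under $\gamma$ and $\overline\gamma_n$ tends to 0.*

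*Let $f$ be the density of the image of Lebesgue measure under $\gamma$. The corresponding density for $\overline\gamma_n$ is $f+P_n$ on $I_n=[\gamma(1),\gamma(0)-\delta_n]$, where $P_n$ is a polynomial with $\sup_{I_n}|P_n^{(l)}|=\mathrm O(\delta_n\Lambda^{2+2l})$ for each fixed $l\ge0$.*

*Proof.* Normalize $\gamma(0)=1$. Let $k=\lceil A_0\Lambda\rceil$, with $A_0$ chosen below. Let $e_0,\dots,e_k$ be the orthonormal Legendre polynomials of $I_n$, and set

$$
P_n(x)=\sum_{l=0}^ke_l(x)\int_{1-\delta_n}^1e_l(y)f(y)\,\mathrm dy .
$$

One has $|e_l|\le C\sqrt{2l+1}$ on $I_n$. By Bernstein's growth inequality, extending this bound to $[\gamma(1),1]$ costs a factor of at most $(1+C\sqrt{\delta_n})^k=\mathrm O(1)$. Thus $\sup_{I_n}|P_n|\le C\delta_nk^2\to0$. Markov's polynomial inequality gives the bounds on the derivatives.

By construction, $f_n=(f+P_n)\mathbb 1_{I_n}$ has the same moments as $f$ of orders $0,\dots,k$. Since $f$ is continuous and bounded away from 0, $f_n$ is a probability density. Its decreasing quantile function $\overline\gamma_n$ belongs to $\Gamma$ and tends to $\gamma$ in $C^1$.

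There is a fixed ellipse with foci $\gamma(1)$ and 1 inside which $x\mapsto x^{-1}e^{-t/x}$ is holomorphic and bounded by $Ce^{-t/2}$, for all $t\ge0$. By Bernstein's approximation theorem, this function is within $Ce^{-ck}e^{-t/2}$ of a polynomial of degree $k$ on $[\gamma(1),1]$. For $A_0$ large, moment matching gives

$$
\left|\int x^{-1}e^{-t/x}(f-f_n)(x)\,\mathrm dx\right|\le Cn^{-1}e^{-t/2}.
$$

With (7), this proves condition (b) of Lemma B.1 for $a=2$. Condition (a) holds with $\eta=1/8$ and $\mathcal J=\{1,\dots,\lfloor\theta n\rfloor\}$, for $\theta>0$ small. Condition (c) follows from the uniform convergence of $\overline\gamma_n$. ∎

*Proof of Theorem 1.1(ii).* The exceptional set is the union over integers $l\ge2$ of

$$
F_l=\left\{\gamma\in\Gamma:\ \mathbb P_\gamma\big(|T_n-\gamma(0)|\le\varepsilon_n\Lambda^{-2}\big)\ge1/l\text{ for all }n\ge l\right\}.
$$

For fixed $n$, the law of the sample is continuous in $\gamma$ in total variation. The probability above is therefore upper semicontinuous, and $F_l$ is closed in $\Gamma$.

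Suppose that $\gamma$ is an interior point of $F_l$. Apply Lemma B.2 with $\delta_n=3j\varepsilon_n\Lambda^{-2}$, for $j=0,\dots,l$. The resulting profiles eventually lie in $F_l$. Each of the $l+1$ disjoint events

$$
\big\{|T_n-\gamma(0)+3j\varepsilon_n\Lambda^{-2}|\le\varepsilon_n\Lambda^{-2}\big\}
$$

then has $\mathbb P_\gamma$-probability at least $1/l-\mathrm o(1)$. This is impossible, so every $F_l$ is nowhere dense. ∎

*Proof of Theorem 2.1(ii).* Apply Lemma B.2 to $\gamma(s)=1/2-s/4$, for which $f=4$, with $\delta_n=c_0\Lambda^{-2\beta}$. The derivatives of $P_n$ of order less than $\beta-1$ tend uniformly to 0. Interpolating between consecutive derivatives shows that its Hölder seminorm of order $\beta-1$ is at most $Cc_0$.

Since $\overline\gamma_n'=-1/(4+P_n\circ\overline\gamma_n)$, the chain rule gives $\|\overline\gamma_n-\gamma\|_{C^\beta}\le Cc_0+\mathrm o(1)$. For small $c_0$, both profiles satisfy $\mathcal M(\beta,B)$.

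The events $\{|T_n-\gamma(0)|<\delta_n/2\}$ and $\{|T_n-\overline\gamma_n(0)|<\delta_n/2\}$ are disjoint. By Lemma B.2, their probabilities under the respective profiles sum to at most $1+\mathrm o(1)$. ∎

*Proof of Theorem 2.3(ii).* Use the same two profiles. Let $S$ and $\overline S$ be the corresponding survival functions of $\log X$, and let $L=\log(1/p_n)$. For $x\in[1/4+\delta_n,1/2]$, one has $1/(x-\delta_n)\ge1/x+4\delta_n$. Hence, for $t\ge0$,

$$
\overline S(t)\le(1+C\delta_n\Lambda^2)\int_{1/4+\delta_n}^{1/2}4e^{-t/(x-\delta_n)}\,\mathrm dx\le\exp(C\delta_n\Lambda^2-4\delta_nt)\,S(t).
$$

Suppose that $\overline S(t)=p\le p_n$. Then $t\ge L/4$, because $\overline S(t)\ge e^{-4t}$. Using $L/\Lambda^2\to\infty$ and $S(t+y)\ge e^{-4y}S(t)$ for $y\ge0$, we obtain

$$
p\le e^{-\delta_nL/2}S(t)\le S(t+\delta_nL/8).
$$

At every level at least $1-p_n$, the quantile under $\gamma$ is thus at least $e^{c_0\epsilon_n/8}$ times the quantile under $\overline\gamma_n$. Averaging over these levels gives the same inequality for the Expected Shortfall. The preceding two-point argument concludes the proof. ∎

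### B.3 Sharpness of the constant

Let $j_d=\zeta_1<\zeta_2<\cdots$ be the positive zeros of $J_{d/2-1}$. We use the Gauss–Bessel quadrature formula [Grozev and Rahman, 1995; see also Gorbachev et al., 2020, Lemma 2.1]. If $s>0$ and $H$ is an even entire function of exponential type at most $2/s$, integrable against $v^{d-1}\mathrm dv$ on $(0,\infty)$, then

$$
\int_0^\infty H(v)v^{d-1}\,\mathrm dv=s^d\sum_{k\ge1}\varpi_kH(s\zeta_k),\qquad \varpi_k=\frac{2\zeta_k^{d-2}}{J_{d/2-1}'(\zeta_k)^2}.\tag{8}
$$

Standard Bessel asymptotics give $\zeta_k\sim\pi k$ and $\varpi_k\sim\pi\zeta_k^{d-1}$.

**Lemma B.3** (Opening a gap). *Let $h(v)=|v|^{d-1}$, $0<s_1<2$ and $R_n\to\infty$. Let $h_n$ be even measurable functions on $(-R_n,R_n)$. Suppose that $h_n\ge c_1h$ for some $c_1>0$, and that $h_n/h\to1$ uniformly on bounded subsets of $\mathbb R\setminus\{0\}$. Then there are $\omega_0>1$ and, for large $n$, real even functions $D_n$ on $\mathbb R$ such that:*

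*(a) $(1+v^2)D_n$ is bounded in $L^2(\mathbb R)$, and $\widehat D_n=0$ on $[-\omega_0,\omega_0]$;*

*(b) $D_n\le h_n$ almost everywhere on $(-R_n,R_n)$, with equality for $|v|<s_1j_d$.*

*Proof.* Fix $s_2\in(s_1,2)$ and $\omega_0\in(1,2/s_2)$. Averaging the discrete measure in (8) over $s\in[s_1,s_2]$ produces the density

$$
\overline h(v)=\frac1{s_2-s_1}\sum_{k\ge1}\frac{\varpi_k}{\zeta_k}\Big(\frac{|v|}{\zeta_k}\Big)^d\,\mathbb 1\{s_1\zeta_k\le|v|\le s_2\zeta_k\}.
$$

It is locally bounded and vanishes for $|v|<s_1j_d$. For large $|v|$, the sum has a number of terms of order $|v|$, each of order $|v|^{d-2}$. There are therefore $V\ge1$ and $c_2\in(0,1)$ with $c_2h\le\overline h\le Ch$ outside $I=[-V,V]$. Necessarily $V\ge s_1j_d$.

For large $\lambda$, apply (8) to $H(v)=\cos(\omega v)\chi_\lambda(v)$. This shows that the Fourier transform of $\chi_\lambda(h-\overline h)$ vanishes on $[-\omega_0,\omega_0]$. It remains to correct this function on $I$.

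Choose a real even $\psi$ with $\widehat\psi\in C_c^\infty(\mathbb R)$, $0\le\widehat\psi\le1$, and $\widehat\psi=1$ on $[-\omega_0,\omega_0]$. The operator $\mathcal Af=\mathbb 1_I(\psi*f)$ is compact on $L^2(I)$. If $\mathcal Af=f$, then $\int(1-\widehat\psi)|\widehat f|^2=0$, which forces the entire function $\widehat f$ to vanish. By the Fredholm alternative, $\mathrm{Id}-\mathcal A$ has a bounded inverse. It preserves real even functions. Set

$$
f_n=(\mathrm{Id}-\mathcal A)^{-1}\big[(h_n-\chi_\lambda h)\mathbb 1_I\big],\qquad
D_n=\chi_\lambda(h-\overline h)+f_n-\psi*f_n,
$$

with $f_n$ extended by 0 outside $I$. For each fixed large $\lambda$, property (a) holds.

On $I$, we have $h_n-D_n=\chi_\lambda\overline h$, which gives (b) there. Outside $I$,

$$
h_n-D_n\ge h_n-(1-c_2)\chi_\lambda h-\|\psi\|_2\|f_n\|_2 .
$$

Where $\chi_\lambda\le c_1/2$, the first two terms on the right sum to at least $c_1h/2$. On the remaining bounded set, they sum to at least $c_2h/2$ for large $n$. Also $h\ge1$ outside $I$. Finally,

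$$
\limsup_{n\to\infty}\|f_n\|_2\le C\|(1-\chi_\lambda)h\mathbb 1_I\|_2,
$$

with $C$ independent of $\lambda$, and the right side tends to 0 as $\lambda\to\infty$. A sufficiently large fixed $\lambda$ therefore gives (b). ∎

*Proof of Theorem 2.2(ii).* Normalize $\gamma(0)=1$, and put $z_1=1/\gamma(1)>1+r$. By continuity of $K$, we can choose $r'\in(r,z_1-1)$ and $s_1\in(0,2)$ such that

$$
x<\kappa's_1^2j_d^2,\qquad\text{where }\kappa'=K(-r')/4 .
$$

In this proof, $z(u)$, $U$ and $u_1$ refer to the map (2) with $r'$ in place of $r$.

*Step 1: a new mixing measure.* The probability measure $\mu_\gamma$ has a positive continuous density on $(1,z_1]$, equivalent to a constant times $(z-1)^{d/2-1}$ at 1. Recall (C2), and note that $z'(u)=2u/U'(z(u))$. In the variable $v=\Lambda u\in(0,\Lambda u_1)$, the restriction of $\mu_\gamma$ to $[1,1+r']$ therefore takes the form $c_0\Lambda^{-d}h_n(v)\,\mathrm dv$, where $c_0>0$. The even extensions of the $h_n$ satisfy the assumptions of Lemma B.3 with $R_n=\Lambda u_1$.

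Take $D_n$ from that lemma. Let $\sigma_n$ be the image under $v\mapsto z(v/\Lambda)$ of the measure $c_0\Lambda^{-d}D_n(v)\,\mathrm dv$ on $(0,R_n)$. Its total variation is $\mathrm O(\Lambda^{-d})$. With $\nu$ the uniform distribution on $[1+r',z_1]$, set

$$
\overline\mu_n=\mu_\gamma-\sigma_n+\sigma_n(\mathbb R)\,\nu .
$$

By Lemma B.3(b), and because the density of $\mu_\gamma$ is bounded away from 0 on $[1+r',z_1]$, this is a probability measure for large $n$. Its support lies in $[z(s_1j_d/\Lambda),z_1]$, and

$$
\frac1{z(s_1j_d/\Lambda)}=1-\frac{\kappa's_1^2j_d^2+\mathrm o(1)}{\Lambda^2}<1-\frac x{\Lambda^2}.\tag{9}
$$

*Step 2: the change in the mixture density.* Let $D_n^+$ be the function with Fourier transform $\widehat D_n\mathbb 1_{(0,\infty)}$, extended holomorphically to the upper half-plane. On $\mathbb R$, one has $D_n=2\operatorname{Re}D_n^+$. Since $\widehat D_n$ vanishes on $[-\omega_0,\omega_0]$, this truncation preserves its two square-integrable derivatives. Plancherel's theorem then gives

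$$
\big\|(1+v^2)D_n^+(v+iy)\big\|_{L^2(\mathrm dv)}\le C(1+y)^2e^{-\omega_0y},\qquad y\ge0,\tag{10}
$$

and $y\mapsto D_n^+(\cdot+iy)$ is continuous in this norm. Also $\int_{\mathbb R}D_n^+=0$.

Put $H_t(v)=z(v/\Lambda)e^{-tz(v/\Lambda)}$ for $0\le\operatorname{Im}v\le\Lambda/2$. By (C3), $|H_t(v)|\le C(1+|\operatorname{Re}v|)e^{-t\operatorname{Re}z(v/\Lambda)}$. Define

$$
E_n(t)=c_0\Lambda^{-d}\operatorname{Re}\int_{\mathbb R}D_n^+(v)H_t(v)\,\mathrm dv .
$$

By (10) and Cauchy's theorem, the contour can be moved to $\operatorname{Im}v=\Lambda/2$. This gives

$$
|E_n(t)|\le C\Lambda^2n^{-\omega_0/2}e^{-t/2}.\tag{11}
$$

Since $\int_0^\infty H_t(v)\,\mathrm dt=1$, Fubini's theorem gives $\int_0^\infty E_n=0$.

On $(-R_n,R_n)$ the function $H_t$ is real and even. The contribution of this interval to $E_n(t)$ is therefore exactly $\int ze^{-tz}\sigma_n(\mathrm dz)$. On the rest of the real line, $\operatorname{Re}z=1+r'$ by (C1). Consequently

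$$
\int ze^{-tz}(\mu_\gamma-\overline\mu_n)(\mathrm dz)=E_n(t)+W_n(t),\qquad|W_n(t)|\le C\Lambda^{-d}e^{-(1+r')t}.\tag{12}
$$

Integrating over $t$ shows that $\int_0^\infty W_n=0$.

*Step 3: the alternative sample.* Let $z_{i,n}=1/\gamma(i/n)$, and let $\overline z_{i,n}$ be the $i/n$-quantile of $\overline\mu_n$. The quantile function of $\mu_\gamma$ is continuous, and $\overline\mu_n\to\mu_\gamma$ in total variation with support in $[1,z_1]$. Hence $\max_i|\overline z_{i,n}-z_{i,n}|\to0$.

Fix $a\in(1,\min(\omega_0,2))$. Choose $\eta>0$ with $a(1-2\eta)>1$ and $(1+\eta)(1+r)\le1+r'$. For small $\theta>0$, both $z_{i,n}$ and $\overline z_{i,n}$ are at most $1+\eta$ when $i\in\mathcal J=\{1,\dots,\lfloor\theta n\rfloor\}$. Define

$$
p_i^0(t)=z_{i,n}e^{-tz_{i,n}},\qquad
p_i^1(t)=\overline z_{i,n}e^{-t\overline z_{i,n}}+\frac n{|\mathcal J|}W_n(t)\mathbb 1\{i\in\mathcal J\}.
$$

By (12), the $p_i^1$ are positive probability densities for large $n$, and

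$$
\left|\int_t^\infty p_i^1-e^{-t\overline z_{i,n}}\right|\le C\Lambda^{-d}e^{-(1+r)t\overline z_{i,n}} .
$$

Let $\overline{\mathbb P}$ be the law of an independent sample whose logarithms have densities $p_i^1$. It satisfies $\mathcal H(\rho,B)$ with $c_i=1$ and $\gamma_i=1/\overline z_{i,n}$. By (9), its largest index satisfies $\gamma^\star<1-x\Lambda^{-2}$.

Conditions (a) and (c) of Lemma B.1 hold by construction. By (7) and (12), $\overline\Delta(t)=-E_n(t)+\mathrm O(e^{-t}/n)$, so (11) gives condition (b). We conclude that

$$
\mathbb P_\gamma\big(T_n\ge1-x\Lambda^{-2}\big)\le\overline{\mathbb P}(T_n>\gamma^\star)+\mathrm o(1)\le\alpha+\mathrm o(1).
$$

The last assertion of Theorem 2.2 follows by applying this to $\underline\gamma_n$ with $\alpha=0$, together with part (i). ∎
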